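# The Limits of Query Evaluation Under Sticky and Layered Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrity constraints can make a conjunctive query (CQ) equivalent to one of small width. We ask whether this is the only way in which they make evaluation tractable, and whether such a reformulation can be exploited without being computed. We study both questions for *layered* sets of tuple-generating dependencies (tgds), which stack sticky sets on top of a guarded one. They include all guarded, non-recursive and sticky sets.

For recursively enumerable classes of CQs with layered constraints we prove two dichotomies. If the arity is bounded and FPT ≠ W[1], then polynomial-time evaluation, fixed-parameter tractable evaluation and bounded semantic treewidth coincide. If only the arity of head predicates is bounded and the Exponential Time Hypothesis holds, then fixed-parameter tractability coincides with bounded semantic submodular width. The first dichotomy fails for UCQ rewritable sets in general, and the second fails for unbounded head arity.

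We also answer the question of Barceló, Gottlob and Pieris on the cost of evaluating semantically acyclic CQs. Under layered sets of bounded head arity, this takes polynomial time with an algorithm that never reads the constraints. Without that bound, it is NP-complete for non-recursive sets. For sticky sets, and for equality-generating dependencies, it is NP-complete under Turing reductions.

## 1. Introduction

Evaluating a conjunctive query (CQ) is NP-complete, but it is easy when the query is acyclic [17] or has small width. Integrity constraints widen the reach of this fact, since a CQ may have a reformulation of small width that is valid only on the databases satisfying them. Barceló, Gottlob and Pieris [3] initiated the study of such reformulations, and continued it with Figueira [2]. They showed that the existence of an acyclic reformulation is decidable under *guarded*, *non-recursive* and *sticky* sets of tuple-generating dependencies (tgds).

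Our subject is the problem that reformulation is meant to solve. Let $\mathcal C$ be a class of pairs $(q,\Sigma)$, where $q$ is a Boolean CQ and $\Sigma$ is a finite set of constraints.

> PROBLEM: $\mathsf{Eval}(\mathcal C)$
>
> INPUT: A pair $(q,\Sigma)\in\mathcal C$ and a database $D$ that satisfies $\Sigma$.
>
> QUESTION: Does $q$ hold in $D$?

The conditions on the input are promises. The class $\mathcal C$ has *bounded semantic treewidth* if there is a $k$ such that, for each $(q,\Sigma)\in\mathcal C$, the query $q$ is equivalent under $\Sigma$ to a CQ of treewidth at most $k$. Other semantic widths are defined in the same way. Two questions guide the paper.

*Sufficiency:* Does small semantic width give polynomial-time evaluation, even though the reformulation may be very expensive to find?

*Necessity:* Can constraints make evaluation tractable when no reformulation of small width exists?

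**Evaluation in the absence of constraints.** For $\Sigma=\varnothing$, bounded semantic treewidth gives polynomial time [10]. Grohe [14] proved that, for recursively enumerable classes of bounded arity, it is necessary even for fixed-parameter tractability, unless FPT = W[1]. For unbounded arity, and under the Exponential Time Hypothesis (ETH), fixed-parameter tractability is characterized by semantic submodular width [9, 15].

**What is known under constraints.** Semantically acyclic CQs can be evaluated in polynomial time under guarded tgds. The cases of non-recursive sets, sticky sets and equality-generating dependencies (egds) were left open in [3, Section 9]. Barceló, Dalmau, Feier, Lutz and Pieris [1] extended Grohe's theorem to guarded tgds, and to frontier-guarded tgds with boundedly many head atoms, also for unions of CQs. Feier [12] treats guarded tgds of unbounded arity in the open-world setting.

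The closest work is that of Carmeli, Lutz and Przybyłko [7] on linear-time evaluation. For non-recursive sets of bounded head arity, their Lemma 10 reduces the unconstrained evaluation of a minimal equivalent subquery to evaluation under the constraints. The non-recursive case of the lower bounds in our dichotomies can be derived from that lemma together with [14, 15].

We know of no corresponding result for sticky sets. Their chase can be infinite and of unbounded treewidth, and minimal subqueries no longer reveal the complexity.

**Example 1.** Let $R_{ij}(s,y,z)$ state that supplier $s$ offers option $y$ for feature $i$ together with option $z$ for feature $j$. The CQ
$$\exists s\,\exists\bar y\ \bigwedge_{1\le i<j\le n}R_{ij}(s,y_i,y_j)$$
asks for a complete configuration, and has treewidth $n$. Suppose that suppliers combine their options freely, as expressed by the sticky set of tgds
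$$R_{ij}(s,y,z),\,R_{ij}(s,y',z')\to R_{ij}(s,y,z').$$
No atom of the query can be deleted. However, each atom can be replaced by $R_{ij}(s,y_i,*)\wedge R_{ij}(s,*,y_j)$, where every $*$ is a fresh variable. The result is acyclic. ∎

**Contributions.** We introduce *layered* sets of tgds, a single class that contains the three families above.

*Dichotomies:* For recursively enumerable classes with layered constraints, we extend Grohe's theorem (bounded arity, assuming FPT ≠ W[1]) and Marx's theorem (bounded head arity, assuming ETH). Both follow from one construction. We attach to $(q,\Sigma)$ a hypergraph, its *skeleton*, which embeds into every reformulation of $q$. One reformulation consists of the skeleton and acyclic attachments. Moreover, every constraint satisfaction problem on the skeleton reduces to evaluating $q$ over databases that satisfy $\Sigma$.

*Semantically acyclic queries:* Under layered sets of bounded head arity, these are evaluated in polynomial time by local consistency on the original query. The algorithm needs neither the reformulation nor $\Sigma$. For unrestricted non-recursive sets, unrestricted sticky sets, and egds, no polynomial-time algorithm exists unless P = NP.

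*Limits of reformulation:* In [3], sticky and non-recursive sets are handled through rewritability into unions of CQs (UCQs). This property does not suffice for the dichotomies. We give UCQ rewritable sets of arity three under which a class of unbounded semantic treewidth is evaluated in polynomial time.

**Organization.** Section 2 fixes notation. Section 3 states the main theorems and reduces them to a theorem on skeletons, which is proved in Sections 4 and 5. Section 6 contains the negative results, and Section 7 concludes. Two routine proofs are in the appendix.

## 2. Preliminaries

**Databases and conjunctive queries.** A *term* is a constant, a variable or a null. An *instance* is a set of atoms, and a *database* is a finite instance. A CQ is a finite set of atoms over variables and constants, read as an existentially closed conjunction. All maps on terms fix the constants. We write $I\to N$ if there is a homomorphism from $I$ to $N$, so $q$ holds in $D$ iff $q\to D$.

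All our CQs are Boolean. To test an answer tuple of a non-Boolean CQ, substitute it for the free variables. This preserves equivalences and increases none of the widths below.

**Tgds and the chase.** A tgd is a constant-free sentence $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, whose *body* $\phi$ and *head* $\psi$ are conjunctions of atoms. The variables $\bar x$ that occur in both form its *frontier*. An egd has an equality between two body variables as its head. The *head arity* of a set $\Sigma$ of tgds is the largest arity of a predicate in a head. Predicates that occur in no head are *base* predicates.

We use the oblivious chase. Starting from $I$, it applies every tgd once to every match of its body, with fresh nulls for $\bar z$. The result is $\mathit{chase}(I,\Sigma)$, and we omit $\Sigma$ when it is clear. We write $q\equiv_\Sigma q'$ if the two CQs hold in the same models of $\Sigma$. This is the case iff $q\to\mathit{chase}(q')$ and $q'\to\mathit{chase}(q)$.

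A model $N$ of $\Sigma$ *has witnesses in* a set $\Omega$ if every match of a body in $N$ extends to the head with $\bar z$ mapped into $\Omega$. Every model has witnesses in its domain, and a chase has witnesses in its nulls. We use two immediate consequences freely.

- Every homomorphism $I\to N$ extends to $\mathit{chase}(I)\to N$, with the new nulls mapped into $\Omega$.
- The subinstance of $N$ induced by any superset of $\Omega$ is again a model with witnesses in $\Omega$.

**Width measures.** The hypergraph of a CQ has the variables as vertices and the sets $\mathit{var}(\alpha)$, for its atoms $\alpha$, as edges. A *tree decomposition* is a tree of vertex sets, called bags, in which each edge lies in some bag and the bags containing any given vertex are connected.

The *treewidth* $\mathrm{tw}$ is the least possible maximum bag size, minus one. The *generalized hypertree width* $\mathrm{ghw}$ is the least $k$ such that, in some decomposition, each bag is covered by at most $k$ edges. A CQ is acyclic iff $\mathrm{ghw}\le1$. The *submodular width* is
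$$\mathrm{subw}=\sup_{\lambda}\ \min_{T}\ \max_{B\in T}\ \lambda(B).$$
Here $T$ ranges over tree decompositions, and $\lambda$ over monotone submodular set functions with $\lambda(\varnothing)=0$ and $\lambda(E)\le1$ for all edges $E$.

A *CSP instance* $\Gamma$ on a hypergraph $H$ lists a nonempty finite domain $\Delta$ and, for each edge $E$, a set $R_E$ of maps $E\to\Delta$. A *solution* is a map on the vertices whose restriction to each $E$ belongs to $R_E$. The parameter of this problem is $|H|$, and that of $\mathsf{Eval}(\mathcal C)$ is $|q|+|\Sigma|$. We abbreviate fixed-parameter tractable to fpt.

**Proposition 1** [14, 15]. *Let $\mathcal H$ be a recursively enumerable class of hypergraphs.*

1. *If $\mathcal H$ has bounded edge size and unbounded treewidth, then CSP on $\mathcal H$ is W[1]-hard.*
2. *If $\mathcal H$ has bounded submodular width, then CSP on $\mathcal H$ is fpt, and so is the evaluation of CQs with hypergraphs in $\mathcal H$. Otherwise CSP on $\mathcal H$ is not fpt, unless ETH fails.*

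**Proposition 2** [8]. *For each $k\ge1$ there is a polynomial-time algorithm $\mathsf{Cons}_k$ that accepts $(q,D)$ whenever $q\to D$. If it accepts, then $u\to D$ for every CQ $u$ with $u\to q$ and $\mathrm{ghw}(u)\le k$.*

**Classes of tgds.** A set of tgds is *guarded* if each body has an atom, its guard, that contains all variables of that body. It is *non-recursive* if the graph with arcs from the body predicates to the head predicates of each tgd is acyclic.

Stickiness is defined by the marking procedure of [6], which we phrase as a simultaneous induction.

- A set $\Pi$ of positions of a predicate $R$ is *droppable* if it is empty, or if some body atom with predicate $R$ has marked variables at all positions of $\Pi$.
- A body variable of a tgd is *marked* if its set of positions in some head atom of that tgd is droppable.

A set of tgds is *sticky* if no marked variable occurs twice in a body. Note that subsets of droppable sets are droppable.

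We call $\Sigma$ *finitely controllable* if, for every database $I$ and every constant-free UCQ $Q$ that is false in $\mathit{chase}(I,\Sigma)$, some finite model of $\Sigma$ contains $I$ and falsifies $Q$.

**Proposition 3.** *Guarded sets [4] and sticky sets [13] are finitely controllable. For guarded $\Sigma$, it is decidable whether a UCQ holds in the chase of a database [5]. Sticky sets are UCQ rewritable [6]: from $Q$ and $\Sigma$ one can compute a UCQ that holds in an instance $I$ iff $Q$ holds in $\mathit{chase}(I,\Sigma)$.*

## 3. Evaluation with Layered TGDs

### 3.1 Layered Sets

To *split* a tgd $\tau=\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ is to replace it by
$$\phi\to\exists\bar z\,\mathit{Aux}_\tau(\bar x,\bar y,\bar z)\qquad\text{and}\qquad \mathit{Aux}_\tau(\bar x,\bar y,\bar z)\to\alpha\quad(\alpha\in\psi),$$
where $\mathit{Aux}_\tau$ is a fresh predicate. The models of the original set are exactly the reducts of the models of the new one. Hence splitting does not affect equivalence of CQs over the original predicates. Bounds on arity always refer to the original set.

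**Definition 1 (Layered sets).** A set of tgds is *layered* if, after splitting some of its members, it can be partitioned into possibly empty sets $\Sigma_0,\dots,\Sigma_m$ such that:

1. $\Sigma_0$ is guarded, and each of $\Sigma_1,\dots,\Sigma_m$ is sticky; and
2. for $i<j$, no head predicate of $\Sigma_j$ occurs in $\Sigma_i$. ∎

Guarded sets and sticky sets are clearly layered. Given a non-recursive set, split every tgd, group the resulting tgds by head predicate, and order the groups topologically. A group with head $\mathit{Aux}_\tau$ has no marked variable, and the other groups have no repeated body variable. So non-recursive sets are layered too.

**Lemma 4.** *Let $\Sigma$ be layered, $I$ a database, and $Q$ a UCQ that may use terms of $I$ as constants. It is decidable whether $Q$ holds in $\mathit{chase}(I,\Sigma)$. If it does not, then some finite model of $\Sigma$ contains $I$ and falsifies $Q$.*

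The proof is in the appendix. In particular, equivalence under a layered set is the same over finite and over arbitrary instances.

### 3.2 The Main Theorems

**Theorem 5.** *Let $\mathcal C$ be a recursively enumerable class of pairs $(q,\Sigma)$ with $\Sigma$ layered.*

1. *Suppose that $\mathcal C$ has bounded arity. If it has bounded semantic treewidth, then $\mathsf{Eval}(\mathcal C)$ is in polynomial time. Otherwise $\mathsf{Eval}(\mathcal C)$ is W[1]-hard.*
2. *Suppose that $\mathcal C$ has bounded head arity. If it has bounded semantic submodular width, then $\mathsf{Eval}(\mathcal C)$ is fpt. Otherwise $\mathsf{Eval}(\mathcal C)$ is not fpt, unless ETH fails.*

**Theorem 6.** *Let $k,r\ge1$. Suppose that $D$ satisfies a layered set of head arity at most $r$ under which $q$ is equivalent to a CQ of generalized hypertree width at most $k$. Then $q$ holds in $D$ iff $\mathsf{Cons}_{kr}$ accepts $(q,D)$.*

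For $k=1$ and fixed $r$, this evaluates semantically acyclic CQs in polynomial time. Both theorems rest on the following result, which needs no complexity assumption.

**Theorem 7.** *Given a CQ $q$ and a layered set $\Sigma$, one can compute a CQ $u$ and a hypergraph $H$ with the following properties. Let $r\ge1$ bound the head arity of $\Sigma$, and let $s$ bound the arity of $q$.*

1. *$u\to q$ and $u\equiv_\Sigma q$.*
2. *Every vertex of $H$ lies in an edge, and every edge lies in an atom of $u$. Moreover, $\mathrm{tw}(u)\le\max\{\mathrm{tw}(H),s-1\}$, and $w(u)\le\max\{w(H),1\}$ for $w\in\{\mathrm{ghw},\mathrm{subw}\}$.*
3. *For every CQ $q'\equiv_\Sigma q$ we have $\mathrm{tw}(H)\le\mathrm{tw}(q')$, and $w(H)\le r\cdot w(q')$ for $w\in\{\mathrm{ghw},\mathrm{subw}\}$.*
4. *From a CSP instance $\Gamma$ on $H$ one can compute a database $D\models\Sigma$ such that $q\to D$ iff $\Gamma$ has a solution. This takes time $F(q,\Sigma)\cdot|\Gamma|^{O(r)}$, with $F$ computable.*

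*Proof of Theorem 6.* Items 2 and 3 give $\mathrm{ghw}(u)\le kr$. If $\mathsf{Cons}_{kr}$ accepts, then $u\to D$ because $u\to q$. Since $D\models\Sigma$ and $u\equiv_\Sigma q$, it follows that $q\to D$. The converse holds by Proposition 2. □

*Proof of Theorem 5.* If the semantic treewidth is at most $k$, then $\mathrm{ghw}(H)\le\mathrm{tw}(H)+1\le k+1$. So $\mathsf{Cons}_{k+1}$ is correct, as in the previous proof. If the semantic submodular width and the head arity are bounded, then so is $\mathrm{subw}(u)$. We compute $u$ and evaluate it by Proposition 1.

For the lower bounds, let $\mathcal H$ be the class of hypergraphs obtained from the pairs in $\mathcal C$. It is recursively enumerable. By items 1 and 2, in the first case it has bounded edge size and unbounded treewidth, and in the second it has unbounded submodular width. Given a CSP instance on $H\in\mathcal H$, enumerate $\mathcal C$ until a pair that yields $H$ appears, and apply item 4. The enumeration takes time that depends only on $H$. This is an fpt-reduction, so Proposition 1 applies. □

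## 4. The Skeleton of a Query

We now prove items 1–3 of Theorem 7. Fix $q$ and $\Sigma$, and assume that $\Sigma$ has been split and partitioned as in Definition 1.

A head predicate of $\Sigma_\ell$ has *level* $\ell$, and base predicates have level $0$. For an instance $K$, let $K_{<\ell}$ and $K_{\le\ell}$ be its sets of atoms of the indicated levels. A tgd of $\Sigma_\ell$ has its head at level $\ell$ and its body at levels at most $\ell$. For every CQ $p$ we therefore have:

- **(L)** Every homomorphism from $p_{<\ell}$ to a model of $\Sigma$ extends to $\mathit{chase}(p)_{<\ell}$.
- **(G)** The non-null terms of any level-$0$ atom of $\mathit{chase}(p)$ occur together in a level-$0$ atom of $p$.

Property (G) follows by tracing guards backwards through the chase.

### 4.1 Essential Variables

Let $V=\mathit{var}(q)$ and $I=\mathit{chase}(q)$. For $Y\subseteq V$, let $I[Y]$ consist of the atoms of $I$ that contain no variable of $V\setminus Y$. It is a model of $\Sigma$ with witnesses in the nulls.

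Fix an inclusion-minimal set $X\subseteq V$ such that $q\to I[X]$, and put $J=I[X]$.

**Lemma 8.** *Every homomorphism $q\to J$ permutes $X$. There is a homomorphism $\rho:I\to J$ that is the identity on $X$.*

*Proof.* Extend $h:q\to J$ to $h:I\to J$, mapping nulls to nulls. Every variable in the image of $h\circ h$ belongs to $h(X)\cap X$. By minimality $X\subseteq h(X)$, so $h$ permutes $X$. A suitable positive power of $h$ serves as $\rho$. □

### 4.2 Patterns

A *pattern* is an expression $R(t_1,\dots,t_n)$ in which each $t_i$ is a term or the symbol $*$. An atom *matches* it if it has predicate $R$ and agrees with it at the non-star positions. A pattern *holds* in an instance if some atom of the instance matches it. Maps act on the terms of a pattern and leave the stars in place.

A pattern of level $\ell\ge1$ is *admissible* if its set of star positions is droppable in $\Sigma_\ell$. All patterns of level $0$ are admissible. The next lemma expresses the basic property of sticky sets [6], that join variables are never lost.

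**Lemma 9.** *Let $\tau\in\Sigma_\ell$ with $\ell\ge1$, let $\alpha$ be a head atom of $\tau$, and let $\theta$ map the variables of $\tau$ to terms. Suppose that $\theta(\alpha)$ matches an admissible pattern $a$, and that no existential variable is mapped to a term of $a$. Then there are patterns $b_\beta$, one for each body atom $\beta$, such that:*

1. *$\theta(\beta)$ matches $b_\beta$, all terms of $b_\beta$ occur in $a$, and $b_\beta$ is admissible if it has level $\ell$; and*
2. *for every model $N$ of $\tau$ and every map $\sigma$, if all $\sigma(b_\beta)$ hold in $N$, then $\sigma(a)$ holds in $N$.*

*Proof.* Let $K$ be the set of variables that $\alpha$ has at the non-star positions of $a$. None of them is existential. A body variable outside $K$ occurs in $\alpha$ only at star positions. It is therefore marked, and occurs only once in the body.

Obtain $b_\beta$ from $\beta$ by replacing each $v\in K$ with $\theta(v)$ and every other variable with $*$. The star positions carry marked variables in $\beta$, so they form a droppable set. This proves item 1.

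For item 2, choose an atom of $N$ that matches each $\sigma(b_\beta)$. Send each $v\in K$ to $\sigma(\theta(v))$. Send each other body variable to the term found at its unique position in the chosen atoms. This is a match of the body, and its extension to the head maps $\alpha$ to an atom that matches $\sigma(a)$. □

**Lemma 10.** *Let $p$ be a CQ, and let $a$ be an admissible pattern of level $\ell\ge1$, over the terms of $p$, that holds in $\mathit{chase}(p)$. Let $N\models\Sigma$, and let $\sigma$ be a map on $\mathit{var}(p)$ that is a homomorphism $p_{<\ell}\to N$. Suppose that $\sigma(b)$ holds in $N$ for every admissible level-$\ell$ pattern $b$ that holds in $p$ and uses only terms of $a$. Then $\sigma(a)$ holds in $N$.*

*Proof.* By (L), extend $\sigma$ to a homomorphism on $\mathit{chase}(p)_{<\ell}$. We show that $\sigma(a')$ holds in $N$ for every admissible level-$\ell$ pattern $a'$ that holds in $\mathit{chase}(p)$ and uses only terms of $a$. We use induction on the first chase step at which $a'$ holds.

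If $a'$ holds in $p$, this is the hypothesis. Otherwise apply Lemma 9 to the step that creates a matching atom, which is possible because $a'$ contains no null. Each $\sigma(b_\beta)$ holds in $N$: by induction if its level is $\ell$, and by the extension of $\sigma$ if its level is lower. Hence $\sigma(a')$ holds in $N$. □

Let $P$ be the finite set of admissible patterns, over $X$ and the constants of $q$, that hold in $I$.

**Definition 2 (Skeleton).** A pattern $a\in P$ of level $\ell\ge1$ is *reducible* if $\sigma(a)$ holds in $N$ whenever $N\models\Sigma$ and $\sigma$ is a map on $V$ such that:

- **(R1)** $\sigma$ is a homomorphism $q_{<\ell}\to N$; and
- **(R2)** $\sigma(b)$ holds in $N$ for each $b\in P$ of level $\ell$ with $\mathit{var}(b)\subsetneq\mathit{var}(a)$.

All other members of $P$, including those of level $0$, are *irreducible*. The *skeleton* $H$ has as edges the nonempty sets $\mathit{var}(a)$ with $a$ irreducible. Its vertex set is the union of its edges. ∎

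### 4.3 The Reformulation

We build $u$ level by level. At level $0$ we unravel $q$, adapting the game argument for guarded tgds from [3].

Form an infinite forest whose nodes are renamed copies $\omega(\alpha)$ of the atoms $\alpha\in q_{\le0}$.

- For each $\alpha$ there is a root, whose renaming fixes the variables in $X$ and makes the others fresh.
- A node $\omega(\alpha)$ has a child $\omega'(\beta)$ for each $\beta\in q_{\le0}$. Here $\omega'$ agrees with $\omega$ on $\mathit{var}(\alpha)\cap\mathit{var}(\beta)$ and is fresh elsewhere.

Let $U$ be the set of all these atoms, and $U^d$ the set of those of depth at most $d$. Undoing the renamings gives $U\to q$.

**Lemma 11.** *For some $d$ there is a homomorphism $q_{\le0}\to\mathit{chase}(U^d)$ that fixes the variables in $X$.*

*Proof.* Let $N=\mathit{chase}(U)$. Run the chase of $q_{\le0}$ with $\Sigma_0$, which produces $I_{\le0}$, and distribute its atoms into sets $C_\alpha$ for $\alpha\in q_{\le0}$. Initially $C_\alpha=\{\alpha\}$. The atoms created by a step are added to one set that contains the image of its guard. Thus every term of $C_\alpha$ is a term of $\alpha$ or a null that occurs in no other set.

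For every node $\omega(\alpha)$ we maintain an extension of $\omega$ to a homomorphism $C_\alpha\to N$. Consider a step that adds atoms to $C_\alpha$, and let $\gamma$ be the image of one of its body atoms. If $\gamma\in C_\alpha$, then $\omega(\gamma)\in N$. Otherwise $\gamma\in C_\beta$ for some $\beta\ne\alpha$. By guardedness, its terms are then common to $\alpha$ and $\beta$, and the child $\omega'(\beta)$ gives $\omega(\gamma)=\omega'(\gamma)\in N$. So $\omega$ sends the whole body into $N$. Witnesses in $N$ extend $\omega$ to the new nulls.

In the limit, the maps at the roots are the identity on $X$ and act on disjoint sets of nulls. Together they define a homomorphism $J_{\le0}\to N$. Compose it with $\rho$. The image of $q_{\le0}$ is finite, so it is derived from some $U^d$. □

Fix such a $d$. The query $u$ consists of $U^d$ and, for each $\ell\ge1$, all level-$\ell$ patterns $b\in P$ that satisfy both of the following:

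- $b$ holds in $q$ itself; and
- $\mathit{var}(b)\subseteq\mathit{var}(a)$ for some irreducible $a$ of level $\ell$.

Each star is replaced by a fresh variable. Clearly $u\to q$, so the next lemma completes item 1 of Theorem 7.

**Lemma 12.** *If $N\models\Sigma$ and $u\to N$, then $q\to N$.*

*Proof.* Fix a homomorphism $\sigma:u\to N$, extended arbitrarily to all of $X$. We show by induction on $\ell$ that some homomorphism $q_{\le\ell}\to N$ agrees with $\sigma$ on $X$. Lemma 11 gives this for $\ell=0$.

Let $\ell\ge1$. By induction there is a map $g$ on $V$ that agrees with $\sigma$ on $X$ and is a homomorphism $q_{<\ell}\to N$. Extend it to $I_{<\ell}$ by (L). By Lemma 10 and the definition of $u$, the pattern $g(a)$ holds in $N$ for every irreducible $a$ of level $\ell$. Induction on $|\mathit{var}(a)|$ then gives the same for every $a\in P$ of level $\ell$.

Call the variables in $V\setminus X$ *hidden*. For an atom $\gamma$, let $\gamma^*$ be the pattern obtained by replacing its hidden variables with stars. Following the chase, we extend $g$ to the nulls created by $\Sigma_\ell$ so that
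$$g(\gamma^*)\text{ holds in }N\quad\text{for every level-}\ell\text{ atom }\gamma\in I\text{ with }\gamma^*\text{ admissible.}\tag{1}$$
For $\gamma\in q$ this is already true, since $\gamma^*\in P$.

Consider a chase step that applies $\tau\in\Sigma_\ell$, and let $\theta$ be its match, extended by the new nulls. If $\theta(\alpha)^*$ is admissible for no head atom $\alpha$, define $g$ arbitrarily on the new nulls.

Otherwise, fix a head atom $\alpha$ for which it is admissible. A body variable with a hidden value occurs in $\alpha$ only at star positions of $\theta(\alpha)^*$. So it is marked and occurs only once in the body. Consequently $\theta(\beta)^*$ is admissible for each body atom $\beta$ of level $\ell$, and $g(\theta(\beta)^*)$ holds in $N$ by (1). For a body atom of lower level it holds because $g(\theta(\beta))\in N$.

Since the variables with hidden values occur only once, the matching atoms of $N$ combine into a match of the body. This match agrees with $g\circ\theta$ on all other body variables. Extend it to the head, and let $g$ send each new null to the corresponding witness. Then (1) holds for the new atoms.

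Finally, every level-$\ell$ atom $\gamma\in J$ satisfies $\gamma^*=\gamma$, and star-free patterns are admissible. Thus $g$ is a homomorphism $J_{\le\ell}\to N$, and $g\circ\rho$ is the required map. □

We turn to item 2. Each edge of $H$ lies in an atom of $u$. At level $0$ this follows from (G) and the choice of roots. For an irreducible $a$ of level $\ell\ge1$, apply Lemma 10 with $p=q$. If all patterns $b$ in that lemma had fewer variables than $a$, then $a$ would be reducible. So one of them has $\mathit{var}(b)=\mathit{var}(a)$, and it belongs to $u$.

Next, $u$ is a union of *pieces*: the trees of $U^d$, and single atoms of higher level. Distinct pieces share only variables of $X$. The variables of $X$ in a piece, if there are any, occur in its root atom and lie within one edge of $H$. Each piece has a tree decomposition whose bags are the variable sets of its atoms.

Attach these decompositions to any tree decomposition of $H$. The result decomposes $u$, and each added bag is a single edge of $u$. This proves the bounds of item 2. For $\mathrm{subw}$, note that a monotone function bounded by $1$ on the edges of $u$ is also bounded by $1$ on those of $H$.

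### 4.4 Optimality

The skeleton is present in every reformulation of $q$.

**Lemma 13.** *Let $q'\equiv_\Sigma q$. There are an injection $f:X\to\mathit{var}(q')$ and a homomorphism $g:q'\to J$ such that $g(f(x))=x$ for all $x\in X$, and $f$ maps each edge of $H$ into an atom of $q'$.*

*Proof.* Let $I'=\mathit{chase}(q')$. Equivalence gives a homomorphism $f_0:I\to I'$. It also gives $q'\to I\to J$, which extends to a homomorphism $g:I'\to J$ that maps nulls to nulls. By Lemma 8, $h=g\circ f_0$ permutes $X$. Let $n$ be the order of this permutation, and put $f=f_0\circ h^{n-1}$. Then $g\circ f$ is the identity on $X$. So $f$ is injective on $X$, and $f(X)$ contains neither nulls nor constants.

Let $a$ be irreducible, of level $\ell$, with $E=\mathit{var}(a)\ne\varnothing$. The pattern $f(a)$ holds in $I'$. If $\ell=0$, then (G) gives an atom of $q'$ that contains $f(E)$.

Let $\ell\ge1$, and suppose that there is no such atom. Take any $N\models\Sigma$ and any $\sigma$ that satisfy (R1) and (R2) for $a$. Extend $\sigma$ to $I_{<\ell}$ by (L), and arbitrarily to the remaining nulls. Then $\sigma\circ g$ is a homomorphism $q'_{<\ell}\to N$.

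Let $b$ be an admissible level-$\ell$ pattern that holds in $q'$ and uses only terms of $f(a)$. By assumption $\mathit{var}(b)\subsetneq f(E)$. Hence $g(b)\in P$ and $\mathit{var}(g(b))\subsetneq E$, so $\sigma(g(b))$ holds in $N$ by (R2). Lemma 10, applied to $q'$ and $f(a)$, shows that $\sigma(g(f(a)))=\sigma(a)$ holds in $N$. Thus $a$ is reducible, a contradiction. □

For $S\subseteq\mathit{var}(q')$, write $f^{-1}(S)$ for the set of vertices of $H$ that $f$ maps into $S$. Replacing each bag $B$ by $f^{-1}(B)$ turns a tree decomposition of $q'$ into one of $H$. Hence $\mathrm{tw}(H)\le\mathrm{tw}(q')$.

For each atom $\beta$ of $q'$, the set $f^{-1}(\mathit{var}(\beta))$ is covered by at most $r$ edges of $H$. Indeed, $q'$ uses only original predicates, so if $\beta$ has a head predicate, the set has at most $r$ elements. If $\beta$ has a base predicate, then $g(\beta)$ is an atom of $q$ that lies in $J$. It is therefore an irreducible pattern, and its variables include the set.

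It follows that $\mathrm{ghw}(H)\le r\cdot\mathrm{ghw}(q')$. Moreover, if $\lambda$ is a function allowed in the definition of $\mathrm{subw}(H)$, then $S\mapsto\lambda(f^{-1}(S))/r$ is allowed for $q'$. Hence $\mathrm{subw}(H)\le r\cdot\mathrm{subw}(q')$. This proves item 3.

## 5. Lower Bounds

It remains to prove item 4 of Theorem 7 and the computability of $u$ and $H$. We cannot chase an encoding of $\Gamma$, since the result may be infinite. Instead, we take a finite model that depends only on $(q,\Sigma)$, replace each essential variable by a copy of $\Delta$, and delete atoms. Pairing query variables with data values is standard; see [14], and the tagging and flooding of [7]. The new point is that irreducibility lets us delete atoms without violating recursive tgds.

### 5.1 A Finite Substitute for the Chase

**Lemma 14.** *The objects $X$, $P$, $H$ and $u$ are computable. One can also compute a finite model $M$ of $\Sigma$ with witnesses in a set $\Omega$ disjoint from the terms of $q$, such that:*

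1. *the terms of $M$ belong to $X\cup\Omega$ or are constants of $q$, and the base atoms of $M$ are atoms of $q$;*
2. *$q\to M$, and every homomorphism $q\to M$ agrees on $X$ with some homomorphism $q\to J$; and*
3. *every pattern over $X$ and the constants of $q$ that holds in $M$ holds in $I$.*

*Proof.* To the head of each tgd $\tau$ with existential variables $\bar z$ and frontier $\bar x$, add an atom $\mathit{Wit}_\tau(\bar x,\bar z)$ with a fresh predicate. This affects neither guardedness nor the marking. Add a last layer with the tgds $\mathit{Wit}_\tau(\bar x,\bar z)\to\mathit{Null}(z)$ for $z\in\bar z$. The resulting set $\Sigma^+$ is layered. The instance $I^+=\mathit{chase}(q,\Sigma^+)$ expands $I$, and $\mathit{Null}$ holds exactly on its nulls.

Use the terms of $q$ as constants. The condition $q\to I[Y]$ is then a UCQ over $I^+$: each query variable is replaced by an element of $Y$, or by a constant of $q$, or is required to satisfy $\mathit{Null}$. So $X$ is computable by Lemma 4. The same lemma decides membership in $P$ and whether a given $d$ satisfies Lemma 11. It also decides reducibility, which asks whether $a$ holds in the chase of the finite instance formed by the premises (R1) and (R2). Thus $H$ and $u$ are computable.

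Consider the CQs with at most $|q|+|V|$ atoms, over the predicates of $q$ and $\Sigma^+$, that may use the terms of $q$ as constants. Up to renaming there are finitely many. By Lemma 4, some finite model $M^+\supseteq q$ of $\Sigma^+$ falsifies all those that are false in $I^+$. We find it by enumeration and delete its base atoms outside $q$.

Let $\Omega$ be the extension of $\mathit{Null}$ in $M^+$. It contains no term of $q$, and $M^+$ has witnesses for $\Sigma$ in $\Omega$. Let $M$ be the subinstance induced by $X$, $\Omega$ and the constants of $q$, without the added predicates. Items 1 and 3 are immediate.

The identity on $q$ extends to a homomorphism $I\to M^+$ that maps nulls into $\Omega$. Composing it with $\rho$ gives $q\to M$.

Finally, let $h:q\to M$. Form a CQ from $q$ as follows. If $h(v)\notin\Omega$, replace $v$ by the constant $h(v)$. Otherwise replace $v$ by a fresh variable that is required to satisfy $\mathit{Null}$. This CQ holds in $M^+$, hence in $I^+$. We obtain $h':q\to J$ such that, for each $v$, either $h'(v)=h(v)$ or $h'(v)$ is a null. Since $h'$ permutes $X$ by Lemma 8, it agrees with $h$ on $X$. □

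### 5.2 The Reduction

Let $\Gamma$ be a CSP instance on $H$, with domain $\Delta$ and relations $R_E$.

A *lift* of an atom of $M$ replaces each occurrence of each $x\in X$ by a pair $(x,\delta)$ with $\delta\in\Delta$. Different occurrences may receive different values. Let $\pi$ be the projection that sends $(x,\delta)$ to $x$ and fixes all other terms. For a map $\nu$ from a subset of $X$ to $\Delta$, put $\tilde\nu(x)=(x,\nu(x))$.

A lift is *forbidden* if it matches $\tilde\nu(a)$ for some irreducible $a$ with $E=\mathit{var}(a)\ne\varnothing$ and some $\nu:E\to\Delta$ outside $R_E$.

The database $D$ consists of the non-forbidden atoms among:

- all lifts of the atoms of $M$ with a head predicate; and
- the atoms $\tilde\nu(\gamma)$, for base atoms $\gamma\in M$ and $\nu\in R_{\mathit{var}(\gamma)}$.

In the second case $\gamma$ is a level-$0$ member of $P$, so $\mathit{var}(\gamma)$ is an edge of $H$ or is empty. If it is empty, we take $\gamma$ itself. Clearly $\pi$ is a homomorphism $D\to M$.

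The reduction outputs only the relations of $D$ over the original predicates, omitting the $\mathit{Aux}_\tau$. Each relevant atom of $M$ then contributes at most $\max\{|\Delta|^r,|\Gamma|\}$ candidates. Whether a candidate is forbidden is easy to test, since the candidate and $a$ determine $\nu$. This gives the time bound in item 4.

**Lemma 15.** *$D$ satisfies $\Sigma$.*

*Proof.* Let $\theta$ be a match in $D$ of the body of $\tau\in\Sigma_\ell$. Then $\pi\circ\theta$ extends to the head in $M$, with witnesses in $\Omega$. Extend $\theta$ by the same witnesses. For each head atom $\alpha$, the atom $\theta(\alpha)$ is a lift of an atom of $M$. We must show that it is not forbidden.

Suppose that it matches $\tilde\nu(a)$, where $a$ is irreducible, $E=\mathit{var}(a)\ne\varnothing$ and $\nu\notin R_E$. We find a forbidden atom in the image of the body, which is a contradiction. Note that $a$ has level $\ell$, and that no term of $\tilde\nu(a)$ lies in $\Omega$.

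*Case $\ell=0$.* Each $\tilde\nu(x)$ with $x\in E$ is the value of a frontier variable, so it occurs in the image of the guard. Replace all other terms of that image by stars. The result is $\tilde\nu(b)$ for a level-$0$ pattern $b$ with $\mathit{var}(b)=E$. This pattern holds in $M$, and hence in $I$ by Lemma 14. So $b$ is irreducible, and the image of the guard is forbidden.

*Case $\ell\ge1$.* Apply Lemma 9 to $\theta$ and $\tilde\nu(a)$. The patterns obtained have the form $\tilde\nu(b_\beta)$ with $\mathit{var}(b_\beta)\subseteq E$. Each $b_\beta$ holds in $M$, and hence in $I$. In particular, those of level $\ell$ belong to $P$.

Suppose that each $b_\beta$ of level $\ell$ is reducible or has $\mathit{var}(b_\beta)\subsetneq E$. Take any $N\models\Sigma$ and any $\sigma$ that satisfy (R1) and (R2) for $a$. Then every $\sigma(b_\beta)$ holds in $N$:

- if its level is below $\ell$, by (R1) and (L);
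- if its level is $\ell$ and $\mathit{var}(b_\beta)\subsetneq E$, by (R2);
- otherwise by its reducibility, since (R1) and (R2) are the same for $b_\beta$ as for $a$.

Item 2 of Lemma 9, applied to the map $\sigma\circ\pi$, shows that $\sigma(a)$ holds in $N$. So $a$ is reducible, which is false.

Hence some $b_\beta$ is irreducible with $\mathit{var}(b_\beta)=E$. The atom $\theta(\beta)$ matches $\tilde\nu(b_\beta)$, so it is forbidden. □

**Lemma 16.** *$q\to D$ iff $\Gamma$ has a solution.*

*Proof.* Let $\nu$ be a solution, extended arbitrarily to $X$, and let $\gamma\in M$. If $\tilde\nu(\gamma)$ matches $\tilde\mu(a)$ for an irreducible $a$ and a map $\mu:\mathit{var}(a)\to\Delta$, then $\mu$ is a restriction of $\nu$. So $\tilde\nu(\gamma)$ is not forbidden, and it belongs to $D$. Hence $q\to M\to D$.

Conversely, let $g:q\to D$. By Lemma 15 it extends to $g:I\to D$. By Lemma 14, $\pi\circ g$ agrees on $X$ with a homomorphism $h:q\to J$, which we extend to $I$. By Lemma 8, $h$ permutes $X$, say with order $n$. The homomorphism $g'=g\circ h^{n-1}:I\to D$ then satisfies $\pi(g'(x))=x$ for all $x\in X$. Write $g'(x)=(x,\nu(x))$.

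Let $E=\mathit{var}(a)$ be an edge, with $a$ irreducible. Some $\gamma\in I$ matches $a$, so $g'(\gamma)$ matches $\tilde\nu(a)$. This atom belongs to $D$ and is therefore not forbidden. Hence $\nu|_E\in R_E$, and $\nu$ is a solution. □

This completes the proof of Theorem 7.

## 6. The Role of the Restrictions

### 6.1 Semantically Acyclic Queries

Following [3], let $\mathsf{SemAcEval}$ be the evaluation problem under the promise that $D\models\Sigma$ and that $q$ is equivalent under $\Sigma$ to an acyclic CQ. It is in NP. Theorem 6 puts it in polynomial time for non-recursive and sticky sets of bounded head arity. The remaining cases of the question in [3] are hard.

**Theorem 17.**

1. *$\mathsf{SemAcEval}$ is NP-complete for non-recursive sets, even for two-element databases and bodies of at most four atoms.*
2. *$\mathsf{SemAcEval}$ is NP-complete under polynomial-time Turing reductions for a single sticky tgd without existential variables, and for a single egd over a fixed schema.*

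*Proof.* Let $\mathbf B$ be the database with $\mathit{Neg}=\{(0,1),(1,0)\}$ and $\mathit{Or}=\{0,1\}^3\setminus\{(0,0,0)\}$. Let $q_{\mathbf B}$ be a copy of it on two variables. This CQ is acyclic, as is every CQ in which one atom contains all variables.

For a 3CNF formula $\varphi$ on $n\ge1$ variables, let $q_\varphi$ have a variable $x_l$ and an atom $\mathit{Neg}(x_l,x_{\neg l})$ for each literal $l$, and an $\mathit{Or}$-atom for each clause. Put $q=q_\varphi\cup q_{\mathbf B}$, on disjoint variables. Then $q\to\mathbf B$ iff $\varphi$ is satisfiable. In that case $q$ is equivalent to $q_{\mathbf B}$, even without constraints.

*Item 1.* We let the chase build a decision tree. Let $\Sigma$ consist of the following tgds, for $0\le i<n$ and $0\le j<2n+2$:
$$
\begin{aligned}
\mathit{Neg}(x,y)&\to\exists t\,T_0(t),\\
T_i(t),\mathit{Neg}(x,y)&\to\exists s,s'\ S_i(t,s,s'),T_{i+1}(s),T_{i+1}(s'),F_{i+1}(s,x),F_{i+1}(s',y),\\
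F_i(t,x),S_i(t,s,s')&\to F_{i+1}(s,x),F_{i+1}(s',x),\\
F_n(t,x),F_n(t,y),F_n(t,z),\mathit{Or}(x,y,z)&\to Z_n(t),\\
S_i(t,s,s'),Z_{i+1}(s),Z_{i+1}(s')&\to Z_i(t),\\
T_0(t),Z_0(t)&\to W_0(t),\\
W_j(t,x_1,\dots,x_j),\mathit{Neg}(x,y)&\to W_{j+1}(t,x_1,\dots,x_j,x).
\end{aligned}
$$
This set is non-recursive. Expand $\mathbf B$ to a database $D$ on $\{0,1\}$ by setting $T_0=\{1\}$, $T_i=\{0,1\}$ for $i\ge1$, and, for all indices,
$$S_i=\{(t,s,s'):t=s\vee s'\},\quad F_i=\{(t,x):t\wedge x=0\},\quad Z_i=\{0\},\quad W_j=\varnothing.$$
Then $D\models\Sigma$. For the second tgd take $s=t\wedge y$ and $s'=t\wedge x$; the others are immediate. Also, $q\to D$ iff $\varphi$ is satisfiable.

It remains to check the promise when $\varphi$ is unsatisfiable. The chase of $q$ contains a complete binary tree of depth $n$ that branches on the variables of $\varphi$ in turn. Each leaf $t$ corresponds to an assignment, and $F_n(t,x_l)$ holds for the literals $l$ that this assignment falsifies. So every leaf receives $Z_n$, and the root $t_0$ receives $Z_0$. The chase therefore contains an atom $W_{2n+2}(t_0,\bar v)$, where $\bar v$ lists all variables of $q$. Adding this atom to $q$, with a fresh variable for $t_0$, gives an equivalent acyclic CQ.

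*Item 2.* Consider pairs $(\varphi,\psi)$ of 3CNF formulas of which exactly one is satisfiable. Deciding which one is NP-hard under Turing reductions, by the following standard argument for promise problems (cf. [11]). Given a formula, fix its variables one by one, each time keeping the restriction that the oracle names. A satisfiable formula stays satisfiable, whatever the oracle says when both restrictions are satisfiable. It then suffices to check the final assignment.

Given such a pair, on disjoint variables, keep $q=q_\varphi\cup q_{\mathbf B}$ and let $D=\mathbf B$. Use one of the dependencies
$$q_\varphi(\bar x),\,q_\psi(\bar y)\to W(\bar x,\bar y)\qquad\text{or}\qquad q_\varphi(\bar x),\,q_\psi(\bar y),\,\mathit{Neg}(z,z'),\,\mathit{Neg}(w,w')\to z=w.$$
The tgd has no marked variable, so it is sticky. Neither body holds in $D$, so $D$ satisfies both dependencies.

If $\varphi$ is satisfiable, then $q$ holds in $D$ and is equivalent to $q_{\mathbf B}$. Otherwise $q$ fails in $D$, and $\psi$ is satisfiable, so $q_\psi$ maps onto the two variables of $q_{\mathbf B}$. The tgd then adds to $q$ an atom that contains all its variables, while the egd identifies all its variables. In both cases $q$ is semantically acyclic. □

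### 6.2 Tractability Without Reformulation

Theorem 5 does not extend to all UCQ rewritable sets. Nor does it extend to the weak versions of guardedness, non-recursiveness and stickiness discussed in [3]. Carmeli et al. [7, Proposition 3] give tgds that allow linear-time evaluation without an acyclic reformulation. The following gap is unbounded.

**Theorem 18.** *There is a decidable class $\mathcal C=\{(q_n,\Sigma_n):n\ge2\}$ of arity three and unbounded semantic treewidth such that $\mathsf{Eval}(\mathcal C)$ is in polynomial time. Each $\Sigma_n$ is UCQ rewritable, weakly acyclic, weakly guarded and weakly sticky.*

*Proof.* For $1\le i\le n$, let
$$\Phi_i(w,\bar y)\ =\ \bigwedge_{1\le j\le k\le i}R^i_{jk}(w,y_j,y_k)\ \wedge\bigwedge_{i<j\le k\le n}R^i_{jk}(w,y_j,y_k).$$
Call the first conjunction the *left part* of $\Phi_i$. Let $q_n=\Phi_n$, and let $\Sigma_n$ consist of all tgds $\Phi_i(w,\bar y)\to\exists w'\,\Phi_{i'}(w',\bar y)$.

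*The constraints.* Nulls are created only in first positions, and no variable is propagated from a first position. So $\Sigma_n$ is weakly acyclic, and hence weakly sticky. It is weakly guarded, since $w$ is the only body variable in these positions.

For an instance $K$, let $K^1$ be the result of applying all tgds to all matches in $K$. Consider a match of $\Phi_i$ in $K^1$. If $w$ has an old value, the match lies in $K$. Otherwise the atoms $R^i_{jj}$ force $\bar y$ to be the tuple for which that value was created. In both cases all required heads are present. So $K^1$ is a model, and it is homomorphically equivalent to the chase. A match of a CQ $p$ in $K^1$ depends on at most $|p|\cdot n^2$ atoms of $K$. The instances of at most this size whose chase satisfies $p$ therefore form a UCQ rewriting of $p$.

*The width.* Let $q'\equiv_{\Sigma_n}q_n$. Since $q_n\to(q')^1$, some $\Phi_i$ has a match in $q'$, say with $\bar y\mapsto\bar t$. There is also a homomorphism $q'\to(q_n)^1$, and the atoms $R^i_{jj}$ force it to send $t_j$ to $y_j$. So the $t_j$ are distinct variables. They form cliques of sizes $i$ and $n-i$, whence $\mathrm{tw}(q')\ge n/2-1$.

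*The algorithm.* We keep representative prefixes, in the spirit of [16]. Let $L_0$ contain only the empty tuple. To obtain $L_i$, consider all extensions of the tuples in $L_{i-1}$ by one element of $D$. For each element $c$ of $D$, keep one extension that satisfies the left part of $\Phi_i$ with $w=c$, if there is one. Accept iff $L_n\ne\varnothing$.

Each $L_i$ with $i\ge1$ has at most one tuple per element of $D$, so the algorithm runs in polynomial time. If it accepts, then $q_n$ holds, because $\Phi_n$ is its own left part.

Conversely, call an $n$-tuple *good* if it satisfies $\exists w\,\Phi_i$. Since $D\models\Sigma_n$, this does not depend on $i$. Suppose that a good tuple $\bar d$ has its prefix of length $i-1$ in $L_{i-1}$, and choose $c$ with $\Phi_i(c,\bar d)$. Then some tuple is kept for $c$. Followed by $d_{i+1},\dots,d_n$, it satisfies both conjunctions of $\Phi_i$ with $w=c$, so it is the prefix of a good tuple. By induction, $L_n\ne\varnothing$ whenever $q_n$ holds. □

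The bound on the head arity in Theorem 5(2) is also necessary.

**Proposition 19.** *There is a decidable class $\mathcal C$ of unbounded semantic submodular width, whose sets of tgds are both sticky and non-recursive, such that $\mathsf{Eval}(\mathcal C)$ is in polynomial time.*

*Proof.* Let $q_n=\bigwedge_{i\le n}A_i(x_i)\wedge\bigwedge_{i<j\le n}G_{ij}(x_i,x_j)$, and let $\Sigma_n$ consist of the tgds
$$A_i(z_1),\dots,A_i(z_n)\to W_i(z_1,\dots,z_n)\qquad(1\le i\le n).$$
If $D\models\Sigma_n$, then $|A_i|^n\le|D|$ for all $i$. Hence $\prod_i|A_i|\le|D|$, and exhaustive search takes polynomial time.

Any $q'\equiv_{\Sigma_n}q_n$ contains a match $\bar t$ of $q_n$, because $q_n$ uses only base predicates. A homomorphism $q'\to\mathit{chase}(q_n)$ must send $t_i$ to $x_i$. No atom of that chase has more than two distinct variables, so no atom of $q'$ contains more than two of the $t_i$. Thus $\lambda(S)=|S\cap\{t_1,\dots,t_n\}|/2$ is allowed in the definition of $\mathrm{subw}(q')$. The $t_i$ form a clique and so share a bag in every decomposition. Hence $\mathrm{subw}(q')\ge n/2$. □

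## 7. Conclusions

For recursively enumerable classes with layered constraints of bounded arity, reformulation accounts for all tractable cases of CQ evaluation, assuming FPT ≠ W[1]. Local consistency solves these cases without access to the constraints. Under ETH, reformulation also accounts for all fixed-parameter tractable cases when only the head arity is bounded. Outside these conditions, an acyclic reformulation need not give polynomial time (unless P = NP), and polynomial time need not come from a reformulation of small width.

Three problems remain open: (i) Which width measure, if any, characterizes tractability under all UCQ rewritable sets? By Theorem 18, it must be more general than semantic treewidth. (ii) Which classes are fixed-parameter tractable under sticky sets of unbounded head arity? (iii) Is $\mathsf{SemAcEval}$ tractable for sticky sets of unbounded arity whose bodies have boundedly many atoms?

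## Appendix

### Proof of Proposition 2

We recall the argument of [8] in the form used here. For every nonempty set $S$ of at most $k$ atoms of $q$, list all homomorphisms $S\to D$. Repeatedly delete a homomorphism if some other list has no member that agrees with it on their common variables. Accept iff no list becomes empty. For fixed $k$ this takes polynomial time. The restrictions of a homomorphism $q\to D$ are never deleted.

Suppose that the algorithm accepts, and let $g:u\to q$. Take a tree decomposition of $u$ in which each bag $B_t$ is covered by a nonempty set $S_t$ of at most $k$ atoms. Going down from a root, choose for each node $t$ a surviving homomorphism $h_t:g(S_t)\to D$ that agrees with the choice at its parent. Put $h(v)=h_t(g(v))$ for $v\in B_t$. This is well defined because the bags containing $v$ are connected.

Each atom $\alpha$ of $u$ has its variables in some $B_t$. So $h_t$ is defined on all variables of $g(\alpha)$, and it agrees there with a surviving homomorphism of $\{g(\alpha)\}$. Hence $h(\alpha)\in D$. □

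### Proof of Lemma 4

We may assume that $\Sigma$ has been split. We may also assume that $Q$ is constant-free. To achieve this, tag each constant of $Q$ in $I$ with a fresh unary predicate, and replace it in $Q$ by a variable with that tag.

We use induction on the number $m$ of sticky layers. The case $m=0$ is Proposition 3. For $m\ge1$, let $\Sigma'=\Sigma_0\cup\dots\cup\Sigma_{m-1}$, and let $Q'$ be the rewriting of $Q$ under $\Sigma_m$. No atom created by $\Sigma_m$ triggers a tgd of $\Sigma'$. Hence $Q$ holds in $\mathit{chase}(I,\Sigma)$ iff $Q'$ holds in $\mathit{chase}(I,\Sigma')$, which is decidable by induction.

Suppose that $Q'$ does not hold there. By induction, some finite model $M'\supseteq I$ of $\Sigma'$ falsifies $Q'$. Then $Q$ is false in $\mathit{chase}(M',\Sigma_m)$, so some finite model $M\supseteq M'$ of $\Sigma_m$ falsifies $Q$. Delete from $M$ every atom outside $M'$ whose predicate is not a head predicate of $\Sigma_m$. The result still satisfies $\Sigma_m$ and falsifies $Q$. It agrees with $M'$ on all predicates of $\Sigma'$, so it also satisfies $\Sigma'$. □
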